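# A Short Convergence Proof for Corrected Relaxed Projection Methods with Self-Adaptive Step Size in 2-Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khan, Alakoya and Mewomo stated a strong convergence theorem for a relaxed projection method in 2-uniformly convex and uniformly smooth Banach spaces. The method seeks a solution of a monotone Lipschitz variational inequality that is also a common fixed point of countably many multivalued relatively nonexpansive mappings. We show that the theorem cannot be proved at its intended strength: its printed conditions on the weights are contradictory, and with the intended weights it is false in the plane. We give a short proof of a corrected theorem, in which the Halpern step is never skipped and one inequality controls the infeasibility of the trial points. That inequality holds, for example, if the operator vanishes at the target solution. Under Slater's condition it can be enforced by finitely many half-space projections per iteration. Without an added assumption, no deterministic method that uses only values and subgradients of the constraint function converges to a solution of every problem in the class.

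**Keywords:** Halpern iteration; relaxed projection; self-adaptive step size; variational inequality; relatively nonexpansive mapping; counterexample

**MSC:** 65K15; 47J25; 65J15; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The variational inequality problem asks for $x\in C$ with
$$\langle q-x,Ax\rangle\ge0\qquad\forall q\in C. \tag{1}$$
Its solution set is written $VI(C,A)$. Given multivalued mappings $S_i$ with fixed point sets $F(S_i)=\{x:x\in S_ix\}$, we seek a point of
$$\Omega=VI(C,A)\cap\bigcap_{i\ge1}F(S_i).$$

Korpelevich's extragradient method [1] for (1) projects twice onto $C$ in each iteration. Censor, Gibali and Reich [2] replaced the second projection by one onto a half-space. Liu [3] combined their method with a Halpern step and a relatively nonexpansive mapping in Banach spaces. For $C=\{g\le0\}$, Khan, Alakoya and Mewomo [4] also relaxed the first projection, using the linearization of $g$ that goes back to Fukushima [5]. In the notation of Section 2, their Algorithm 4 is the following.

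**Algorithm 1** ([4]). Choose $x_1\in E$ and $\lambda_1>0$, and repeat for $n\ge1$.

**Step 1.** Take $\xi_n\in\partial g(x_n)$ and put
$$C_n=\{w:g(x_n)+\langle w-x_n,\xi_n\rangle\le0\},\qquad y_n=\Pi_{C_n}J^{-1}(Jx_n-\lambda_nAx_n).$$
*Shortcut:* if $y_n=x_n$, put $w_n=z_n=x_n$ and skip Steps 2 and 3.

**Step 2.** Put $T_n=\{w:\langle w-y_n,Jx_n-\lambda_nAx_n-Jy_n\rangle\le0\}$ and
$$w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n).$$

**Step 3.** Put $z_n=J^{-1}(\alpha_nJx_1+(1-\alpha_n)Jw_n)$.

**Step 4.** With $u_{n,0}=x_n$ and $u_{n,i}\in S_iz_n$ for $i\ge1$, put
$$x_{n+1}=J^{-1}\Big(\sum_{i\ge0}\beta_{n,i}Ju_{n,i}\Big).$$

**Step 5.** Let $r_n=\|x_n-y_n\|^2+\|w_n-y_n\|^2$ and $e_n=2\langle w_n-y_n,Ax_n-Ay_n\rangle$. Put $\lambda_{n+1}=\min\{\lambda_n,\mu r_n/e_n\}$ if $e_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

The main theorem of [4], Theorem 2 there, asserts that $x_n\to p:=\Pi_\Omega x_1$. Its Theorem 3 asserts the same for the variant $u_{n,0}=z_n$. There are three obstacles.

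1. The weights are required to satisfy both $\beta_{n,i}\ge a>0$ for all $i$ and $\sum_i\beta_{n,i}=1$. No such weights exist, so the printed statements are vacuous. We drop the uniform bounds on the weights. This admits the choice $\beta_{n,i}=2^{-i-1}$ made in [4, Section 5].
2. Estimate (5) of [4] discards the term $2\lambda_n\langle p-y_n,Ap\rangle$ as nonpositive. This is justified if $y_n\in C$, but only $y_n\in C_n$ is known. Example 1 below shows that the conclusion itself fails.
3. The shortcut omits the Halpern step and can lead to the wrong limit (Example 2).

**Thus the intended theorem is false, and what we prove is a corrected version.** Theorem 1 removes the shortcut and assumes an upper bound, Condition H, on the discarded term. This bound is weaker than the sign used in [4], and no other hypothesis is strengthened. Corollary 1 gives cases in which the original half-space $C_n$ suffices. Corollary 2 gives a method that projects only onto half-spaces and converges whenever $g$ takes a negative value. Proposition 1 shows that some additional assumption is unavoidable for methods of this kind.

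The shortest earlier route to such Banach space theorems that we know is that of Nilsrakoo and Saejung [6] and Aoyama, Kimura and Kohsaka [7]. The argument in [4] has the same pattern. One proves boundedness, estimates the averaging step by uniform convexity of $E^*$, and returns to $E$ by uniform continuity of $J^{-1}$. One then estimates the Halpern step by a separate subgradient inequality and concludes with sequence lemmas of the type due to Xu [8] and Maingé [9].

Our proof needs none of these as a separate step. One exact identity handles both the averaging step and the Halpern step. We then consider only the indices at which $\phi(p,x_n)$ fails to decrease by a prescribed amount. At those indices a single inequality gives boundedness, vanishing residuals and closeness to $p$.

The identity is known for Bregman distances; see Tam and Uteda [10, Proposition 2.1(c)] for its two-point form. Passing to the last index without descent is Maingé's idea [9]. A related direct argument for the Halpern iteration in $\mathbb R^n$ appears in [11, Lemma 3.1].

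## 2. Preliminaries

Throughout, $E$ is uniformly smooth and 2-uniformly convex with constant $1/c$, so that
$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\ge\|x\|^2+c^2\|y\|^2\qquad\forall x,y\in E.$$
Put $\kappa=c^2/2$. We use the following textbook facts [12]. The space $E$ is reflexive. The duality mapping $J$, which is the derivative of $\frac12\|\cdot\|^2$, is a bijection of $E$ onto $E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is uniformly continuous on bounded sets.

The Lyapunov functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge0$$
is therefore weakly lower semicontinuous in $x$ and uniformly continuous in $y$ on bounded sets. For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$. For $y\in D$, the first-order optimality condition reads
$$y=\Pi_Dx\iff\langle q-y,Jx-Jy\rangle\le0\quad\forall q\in D. \tag{2}$$
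We count $E$ itself as a half-space.

**Definition 1.** A mapping $S$ from $E$ to its nonempty closed bounded subsets is *relatively nonexpansive* if:

- $F(S)\ne\emptyset$;
- $\phi(q,u)\le\phi(q,x)$ whenever $q\in F(S)$ and $u\in Sx$;
- $v_n\rightharpoonup v$ and $\operatorname{dist}(v_n,Sv_n)\to0$ imply $v\in F(S)$.

The next two lemmas are known. We include their proofs.

**Lemma 1.** *For all $q,x,y\in E$,*
$$\phi(x,y)\ge\kappa\|x-y\|^2, \tag{3}$$
$$\phi(q,y)+\phi(y,x)-\phi(q,x)=2\langle q-y,Jx-Jy\rangle. \tag{4}$$
*If $\{v_i\}$ is bounded, $\beta_i\ge0$, $\sum_i\beta_i=1$ and $Jm=\sum_i\beta_iJv_i$, then*
$$\phi(q,m)=\sum_i\beta_i\big[\phi(q,v_i)-\phi(m,v_i)\big]. \tag{5}$$

**Proof.** For (3), note that
$$\phi(x,y)-2\phi\big(\tfrac{x+y}2,y\big)=\|x\|^2+\|y\|^2-2\big\|\tfrac{x+y}2\big\|^2\ge\kappa\|x-y\|^2.$$
Expanding $\phi$ gives (4). For (5), take $y=m$ and $x=v_i$ in (4) and average over $i$. The right-hand sides average to zero. ∎

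**Lemma 2.** *Let $A$ be monotone and continuous, and let each $S_i$ be relatively nonexpansive. A point $x\in C$ lies in $VI(C,A)$ if and only if it satisfies Minty's condition*
$$\langle q-x,Aq\rangle\ge0\qquad\forall q\in C. \tag{6}$$
*Moreover, $\Omega$ is closed and convex.*

**Proof.** Monotonicity turns (1) into (6). Conversely, replace $q$ in (6) by $x+t(q-x)$, divide by $t$ and let $t\downarrow0$.

Next, $q\in F(S_i)$ if and only if $\phi(q,u)\le\phi(q,x)$ for all $x\in E$ and $u\in S_ix$; for the "if" part take $x=q$. These inequalities are continuous and affine in $q$. Together with (6), they describe $\Omega$ as the intersection of $C$ with closed half-spaces. ∎

## 3. Main Results

The following are the conditions of [4], except that the uniform bounds on the weights are dropped and $\alpha_n=0$ is allowed.

**Condition A.** The space $E$ is as in Section 2, and $C=\{x:g(x)\le0\}$. The function $g:E\to\mathbb R$ is convex, weakly lower semicontinuous and subdifferentiable, and $\partial g$ is bounded on bounded sets.

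**Condition B.** Each $S_i$ is relatively nonexpansive, $A$ is monotone and $L$-Lipschitz on $E$, and $\Omega\ne\emptyset$.

**Condition C.**

- (C1) $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- (C2) $\beta_{n,i}\ge0$, $\sum_{i\ge0}\beta_{n,i}=1$, and $\liminf_n\beta_{n,0}\beta_{n,i}>0$ for each $i\ge1$.
- (C3) $\lambda_1>0$ and $0<\mu<\kappa$.

**Algorithm 2.** Run Algorithm 1 without the shortcut, allowing either $u_{n,0}=x_n$ or $u_{n,0}=z_n$ in Step 4. Choose the sets $C_n$ throughout by one of two rules.

- **(R1)** $C_n$ is the half-space of Algorithm 1.
- **(R2)** $C_n$ is any closed convex set containing $C$ for which $g(y_n)\le\alpha_n^2$.

Write $p=\Pi_\Omega x_1$. The additional hypothesis is as follows.

**Condition H.** There are $\theta\in[0,\kappa-\mu)$ and $0\le\varepsilon_n\to0$ such that, for all large $n$,
$$2\lambda_n\langle p-y_n,Ap\rangle\le\theta\|x_n-y_n\|^2+\alpha_n\varepsilon_n .$$

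**Remark 1.** The subgradient inequality and (2) give $C\subseteq C_n\subseteq T_n$. The series in Step 4 converges because $\kappa\|p-u_{n,i}\|^2\le\phi(p,z_n)$ for $i\ge1$.

By (2), $w_n=y_n$ whenever $Ay_n=Ax_n$. Taking the shortcut therefore amounts to replacing $\alpha_n$ by $0$. So our results for (R1) also apply to every run of Algorithm 1 in which the $\alpha_n$ actually used have infinite sum.

We begin with the usual extragradient estimate (compare [2,3], and [13] for the step size), keeping the term discarded in [4].

**Lemma 3.** *Under Conditions A–C, the step sizes of Algorithm 2 converge to some $\lambda>0$, and for all $q\in C$,*
$$\phi(q,w_n)+\Big(\kappa-\mu\frac{\lambda_n}{\lambda_{n+1}}\Big)r_n\le\phi(q,x_n)+2\lambda_n\langle q-y_n,Aq\rangle. \tag{7}$$

**Proof.** Since $e_n\le Lr_n$, the nonincreasing sequence $\{\lambda_n\}$ is bounded below by $\min\{\lambda_1,\mu/L\}$. Use (4) to rewrite first the optimality condition (2) for $w_n$, and then the relation $w_n\in T_n$:
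$$\begin{aligned}
\phi(q,w_n)+\phi(w_n,x_n)-\phi(q,x_n)&\le2\lambda_n\langle q-w_n,Ay_n\rangle,\\
\phi(w_n,y_n)+\phi(y_n,x_n)-\phi(w_n,x_n)&\le2\lambda_n\langle w_n-y_n,Ax_n\rangle.
\end{aligned}$$
The right-hand sides sum to $2\lambda_n\langle q-y_n,Ay_n\rangle+\lambda_ne_n$. Add the two lines, and apply (3), monotonicity and $e_n\le\mu r_n/\lambda_{n+1}$. ∎

**Theorem 1.** *Under Conditions A–C and H, the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $p=\Pi_\Omega x_1$.*

**Proof.** Put $a_n=\phi(p,x_n)$. By Lemma 3 and Condition H, there are $\delta>0$ and $n_0$ such that
$$\phi(p,w_n)\le a_n-\delta r_n+\alpha_n\varepsilon_n\qquad(n\ge n_0).$$
Let $\gamma_n=1-\beta_{n,0}$ if $u_{n,0}=x_n$, and $\gamma_n=1$ otherwise. Put $t_n=\gamma_n\alpha_n$. By (C2), $\liminf_n\beta_{n,i}>0$ for every $i\ge0$. Hence $\liminf_n\gamma_n>0$ and $\sum_nt_n=\infty$.

Identity (5), applied to Steps 3 and 4, and the bound $\phi(p,u_{n,i})\le\phi(p,z_n)$ for $i\ge1$ give
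$$\begin{aligned}
\phi(p,z_n)&=\alpha_n\big[a_1-\phi(z_n,x_1)\big]+(1-\alpha_n)\big[\phi(p,w_n)-\phi(z_n,w_n)\big],\\
a_{n+1}&\le(1-\gamma_n)a_n+\gamma_n\phi(p,z_n)-\sum_{i\ge0}\beta_{n,i}\phi(x_{n+1},u_{n,i}).
\end{aligned}$$
Combining these three relations, we obtain for $n\ge n_0$
$$a_{n+1}\le a_n+t_n\big[a_1+\varepsilon_n-a_n-\phi(z_n,x_1)\big]-R_n, \tag{8}$$
where
$$R_n=\gamma_n(1-\alpha_n)\big[\delta r_n+\phi(z_n,w_n)\big]+\sum_{i\ge0}\beta_{n,i}\phi(x_{n+1},u_{n,i})\ge0 .$$

Fix $\eta>0$ and let
$$N=\{n\ge n_0:a_{n+1}>a_n-\eta t_n\}.$$
This set is infinite, because $a_n\ge0$ and $\sum_nt_n=\infty$. For $n\in N$, inequality (8) forces $t_n>0$ and
$$a_n+\phi(z_n,x_1)+\frac{R_n}{t_n}<a_1+\varepsilon_n+\eta. \tag{9}$$
Thus, along $N$, the sequence $\{x_n\}$ is bounded and $R_n\to0$. By (3), the differences
$$x_n-y_n,\qquad y_n-w_n,\qquad w_n-z_n,\qquad x_{n+1}-u_{n,i}\quad(i\ge0\text{ fixed})$$
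tend to $0$ along $N$. Since $u_{n,0}\in\{x_n,z_n\}$, so does $z_n-u_{n,i}$.

Let $x_n\rightharpoonup\hat x$ along a subsequence of $N$. Then $y_n$ and $z_n$ have the same weak limit, and $\hat x\in\Omega$ for the following reasons.

- Definition 1 gives $\hat x\in F(S_i)$ for every $i$.
- Under (R1), $g(x_n)\le\|\xi_n\|\,\|x_n-y_n\|\to0$. Under (R2), $g(y_n)\le\alpha_n^2\to0$. In both cases $g(\hat x)\le0$.
- For $q\in C$ we have $\phi(q,x_n)-\phi(q,w_n)\to0$. So (7) yields $2\lambda\langle q-\hat x,Aq\rangle\ge0$, which is (6).

Hence $\phi(\hat x,x_1)\ge\phi(p,x_1)=a_1$. Reflexivity and weak lower semicontinuity now give $\liminf_{n\in N}\phi(z_n,x_1)\ge a_1$. By (9), $\limsup_{n\in N}a_n\le\eta$, and then by (8), $\limsup_{n\in N}a_{n+1}\le\eta$.

Finally, $a_{n+1}\le a_n$ at every index $n\ge n_0$ outside $N$. So for large $n$ we have $a_{n+1}\le a_{m+1}$, where $m$ is the largest element of $N$ not exceeding $n$. Since $m\to\infty$ with $n$, it follows that $\limsup_na_n\le\eta$. As $\eta$ was arbitrary, $a_n\to0$, and (3) gives $x_n\to p$. ∎

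The convergence proof is complete. The rest of this section gives ways to secure Condition H.

*Slater's condition* means that $g(\bar x)<0$ for some $\bar x$. In that case, with $\rho=\langle\bar x-p,Ap\rangle/|g(\bar x)|\ge0$, we have the standard multiplier bound
$$\langle p-y,Ap\rangle\le\rho\max\{g(y),0\}\qquad\forall y\in E. \tag{10}$$
Indeed, for $s=\max\{g(y),0\}/|g(\bar x)|$, convexity puts $(y+s\bar x)/(1+s)$ in $C$. Using this point as $q$ in (1), with $x=p$, gives (10).

**Corollary 1.** *Assume Conditions A–C and use Algorithm 2 with rule (R1). Then $x_n\to p$ in each of the following cases.*

*(i) $\langle p-y_n,Ap\rangle\le0$ for all large $n$. This holds if $Ap=0$, in particular if $p$ is interior to $C$. It also holds if $g$ is affine.*

*(ii) Slater's condition holds, $g$ has a $K$-Lipschitz derivative, and $\mu+\lambda_1\rho K<\kappa$.*

**Proof.** In (i), take $\theta=\varepsilon_n=0$, noting that $C_n=C$ when $g$ is affine. In (ii), $y_n\in C_n$ implies $g(y_n)\le\frac K2\|x_n-y_n\|^2$. By (10), we may take $\theta=\lambda_1\rho K$ and $\varepsilon_n=0$. ∎

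Both numerical examples of [4] have $Ap=0$, so they cannot reveal the missing term. Controlling that term by a multiplier and smoothness of $g$, as in (ii), is an idea used by He and Wu [14] in Hilbert spaces.

For nonsmooth $g$, a half-space satisfying (R2) can be found by a finite loop. Inner loops under Slater's condition occur in [15,16], and [17] uses a Slater point in a strongly convergent Hilbert space method. Our loop sums linearizations, as in dual averaging [18].

**Lemma 4.** *Assume Condition A and Slater's condition. Given $v,v_0\in E$, define recursively, with $\zeta_j\in\partial g(v_j)$,*
$$\Lambda_k(w)=\sum_{j=0}^{k-1}\big[g(v_j)+\langle w-v_j,\zeta_j\rangle\big],\qquad H_k=\{\Lambda_k\le0\},\qquad v_k=\Pi_{H_k}v\quad(k\ge1).$$
*Each $H_k$ is a half-space containing $C$. For every $\tau>0$ there is $k\ge1$ with $g(v_k)\le\tau$.*

**Proof.** The inclusion follows from $\Lambda_k\le kg$. By (2), $Jv-Jv_k$ is normal to $H_k$ at $v_k$. So there is $\nu_k\ge0$ with $\langle w-v_k,Jv-Jv_k\rangle=\nu_k\Lambda_k(w)$ for all $w$. With $d_k=\phi(v_k,v)$, identity (4) becomes
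$$\phi(w,v)=\phi(w,v_k)+d_k-2\nu_k\Lambda_k(w). \tag{11}$$
Taking $w=\bar x$ shows that $v_k$, $d_k$ and $k\nu_k$ are bounded. In particular, $\nu_k\to0$ and $\|\zeta_k\|\le M$ for some $M$.

Suppose that $g(v_k)>\tau$ for all $k\ge1$, and write $h=\|v_{k+1}-v_k\|$. Since $v_{k+1}\in H_{k+1}$, we have $-\Lambda_k(v_{k+1})\ge\tau-Mh$. Taking $w=v_{k+1}$ in (11) gives, for large $k$,
$$d_{k+1}-d_k\ge\kappa h^2+2\nu_k(\tau-Mh)\ge2\tau\nu_k-M^2\nu_k^2/\kappa\ge\tau\nu_k .$$
So $d_k$ is eventually nondecreasing and $\sum_k\nu_k<\infty$, whence $\liminf_kk\nu_k=0$.

Taking $w=v$ in (11) gives $d_k\le2k\nu_k|g(v)|$. Therefore $d_k=0$, that is, $v_k=v$, for all large $k$. For those $k$ we have both $\Lambda_k(v)\le0$ and $\Lambda_{k+1}(v)>\Lambda_k(v)+\tau$, which cannot hold indefinitely. ∎

**Corollary 2.** *Under Conditions A–C, Algorithm 2 converges strongly to $p$ in each of the following cases.*

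*(i) $C_n=C$ for all $n$.*

*(ii) Slater's condition holds and rule (R2) is used.*

*In case (ii), if every $\alpha_n>0$, the method can be run with finitely many projections per iteration, each onto a single half-space.*

**Proof.** In (i), $y_n\in C$, so (R2) holds and Condition H holds with $\theta=\varepsilon_n=0$. In (ii), inequality (10) gives Condition H with $\theta=0$ and $\varepsilon_n=2\lambda_1\rho\alpha_n$. For the last claim, apply Lemma 4 with $v=J^{-1}(Jx_n-\lambda_nAx_n)$ and $v_0=x_n$. Let $C_n$ be the first $H_k$ with $g(v_k)\le\alpha_n^2$. ∎

**Remark 2.** The first trial half-space $H_1$ is the one used in Algorithm 1. The repaired method does not need to know $L$, $\rho$ or the Slater point. We claim no uniform bound on the length of the inner loop.

## 4. Application

### Constrained Convex Minimization and Fixed Point Problems

**Theorem 2.** *Let $f:E\to\mathbb R$ be convex with a Lipschitz Fréchet derivative. Let the $S_i$ be relatively nonexpansive, and suppose that $\Gamma=\operatorname{argmin}_Cf\cap\bigcap_iF(S_i)$ is nonempty. Assume Conditions A and C and Slater's condition. Then Algorithm 2 with $A=\nabla f$ and rule (R2) converges strongly to $\Pi_\Gamma x_1$.*

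**Proof.** By convexity, $\nabla f$ is monotone and $VI(C,\nabla f)=\operatorname{argmin}_Cf$. Apply Corollary 2(ii). ∎

## 5. Examples

**Example 1** (Condition H cannot be omitted). In the Euclidean plane, let
$$g(s,t)=|s|-t,\qquad A\equiv(0,1),\qquad S_ix=\{x\}.$$
Conditions A and B and Slater's condition hold, and $\Omega=\{0\}$. Take any $x_1$ and any parameters satisfying Condition C. Choose $\xi_n=(\sigma_n,-1)$, where $\sigma_n=1$ if the first coordinate of $x_n$ is nonnegative and $\sigma_n=-1$ otherwise. We show that Algorithm 1, with or without the shortcut, does not converge to $0$.

Since $A$ is constant, $\lambda_n=\lambda_1$ and $w_n=y_n$. Also $C_n=\{(s,t):\sigma_ns\le t\}$. The projection of $(0,-\lambda_1)$ onto $C_n$ is $-\frac{\lambda_1}2(\sigma_n,1)$, which has norm $\lambda_1/\sqrt2$.

Suppose that $x_n\to0$. Euclidean projections are nonexpansive, so $\|y_n\|\to\lambda_1/\sqrt2$. Hence the shortcut is eventually never taken, and $\|z_n\|\to\lambda_1/\sqrt2$. On the other hand,
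$$(1-\beta_{n,0})z_n=x_{n+1}-\beta_{n,0}x_n\to0,$$
while $\liminf_n(1-\beta_{n,0})>0$. This is a contradiction.

For the variant $u_{n,0}=z_n$, the contradiction comes from $x_{n+1}=z_n$. Moreover, $A=\nabla f$ for $f(s,t)=t$. So the example refutes Theorems 2, 3 and 4 of [4] with the intended weights.

**Example 2** (The shortcut can change the limit). Let $E=\mathbb R$, $g(x)=x-2$, $A=0$ and $S_ix=\{-|x|\}$. Take $x_1=1$, $\beta_{n,0}=1/4$ and $\beta_{n,i}=3\cdot2^{-i-2}$ for $i\ge1$. Then $\Omega=(-\infty,0]$ and $p=0$, and Condition H holds. Algorithm 1 takes the shortcut at every step and gives $x_n=-1/2\ne p$ for all $n\ge2$.

Our last result shows that a different deterministic use of subgradients cannot recover the full class of problems allowed by Conditions A and B. The proof uses a resisting oracle in the sense of Nemirovski and Yudin [19]. Related negative results for bilevel problems are in [20].

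**Proposition 1.** *Let $E=\mathbb R^3$, $A\equiv(0,1,0)$ and $S_ix=\{x\}$. Consider a deterministic method that learns about $g$ only by querying $g(v)$ and $\partial g(v)$, finitely many times before each iterate. There is a Lipschitz convex $g$, satisfying Conditions A and B, for which the method does not generate a sequence converging to a point of $\Omega$.*

**Proof.** Write points as $(s,t,r)$ and put $h_m(s)=-4^{-m}(2+(-1)^ms)$. On $[-1,1]$, the functions $h_m$ increase to $0$ as $m\to\infty$, and $h_m$ is minimized only at $s=(-1)^m$.

We answer queries using the maximum $G$ of a growing finite list of affine functions. Initially $m=1$, the interval allowed for $r$ is $[-1,1]$, and the list consists of $\pm s-1$, $\pm r-1$ and $h_1(s)-t$. The list grows in two ways.

- Before answering a query at $v$, shrink the interval for $r$ to a subinterval $[a,b]$, with $a<b$, that omits the third coordinate of $v$. Add $a-r$ and $r-b$. This makes $G(v)>0$.
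- Whenever the method outputs an iterate with $(-1)^ms>1/2$, increase $m$ by one and add $h_m(s)-t$.

Before it is added, each function is multiplied by a small positive number. We choose this number so that the coefficients have modulus at most $1$ and the value at each previously answered point $v$ is at most $G(v)/2$. This is possible because the finitely many earlier answers are positive.

Let $g$ be the supremum of all functions ever listed. It is finite, convex and Lipschitz. Near each query point $v$, it agrees with the $G$ used for the answer, because the later functions are equi-Lipschitz and at most $G(v)/2$ at $v$. So the run just described is the method's run on $g$.

We have $C=\{|s|\le1,\ t\ge h(s),\ r\in I\}$, where $I$ is a nonempty compact interval. Here $h=h_m$ if $m$ is eventually constant, and $h=0$ otherwise. Thus $\Omega$, the set of minimizers of $t$ on $C$, is nonempty.

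If $m$ is eventually constant, every solution has $(-1)^ms=1$, whereas all later iterates have $(-1)^ms\le1/2$. Otherwise, the first coordinates of the iterates are infinitely often above $1/2$ and infinitely often below $-1/2$. In neither case do the iterates converge to a point of $\Omega$. ∎

## 6. Conclusions

The main theorem of [4] is vacuous as printed and false with its intended weights. Once the Halpern step is retained and Condition H is assumed, strong convergence follows from the extragradient estimate (7), the identity (5) and the inequality (9). The same proof covers both versions of the averaging step. Under Slater's condition, a finite loop of half-space projections enforces Condition H while keeping the self-adaptive step size. By Proposition 1, deterministic methods that see the constraint only through values and subgradients need some assumption beyond Conditions A and B.
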